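\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}[theorem]{Invariant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Unconditional Lower Bounds for Dynamic MPC Algorithms\\ with Few Active Machines and Near-Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Italiano, Lattanzi, Mirrokni and Parotsidis introduced the dynamic Massively Parallel Computation (DMPC) model. They set the goal of processing an update with a constant number of rounds, active machines and words of communication, and they asked for lower bounds. We prove unconditional lower bounds for algorithms that activate few machines.

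Consider graphs of size $N$, machines of $\Theta(\sqrt N)$ words that act only when they receive a message, and total memory $\widetilde O(N)$. With $O(1)$ active machines per operation, maintaining weighted sums over neighborhoods takes $\Theta(\sqrt N)$ words of communication per operation. With $o(\log N/\log\log N)$ machines, maintaining a matching without augmenting paths of length at most $5$ takes at least $N^{1/4-o(1)}$ words. Maximum matching, reachability and triangle detection need $\Omega(\log N/\log\log N)$ machines, however much they communicate. These bounds hold for randomized and amortized algorithms, with unlimited local computation and any encoding of the graph.

As a consequence we classify weighted homomorphism counting for every fixed connected pattern. With $O(1)$ active machines, the optimal communication is $\Theta(1)$ for stars and $\Theta(\sqrt N)$ for trees of diameter $3$, and no algorithm exists for any other pattern.
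\end{abstract}

\section{Introduction}

A large graph that is stored across a cluster usually changes a few edges at a time. One would like each change to involve only a small part of the cluster. Italiano, Lattanzi, Mirrokni and Parotsidis~\cite{ILMP} formalized this in the DMPC model. A graph of size $N$ is stored on $O(\sqrt N)$ machines with memory $O(\sqrt N)$ each, and an update is charged for its rounds, its active machines and its communication. They call an algorithm \emph{ideal} if all three are constant. Their maximal matching algorithm reaches this goal in the first two measures, but it communicates $O(\sqrt N)$ words, because a coordinator ships the history of the recent updates to the machines that need it.

This leaves two basic questions. Which problems can be maintained with a constant number of active machines? When a problem can be, is the communication of $\sqrt N$ words necessary?

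The difficulty is that the model is much stronger than the sequential one. A machine can search all of its memory in response to a one-word message. The coordinator remembers about $\sqrt N$ updates at no cost. The algorithm also decides where the data lives, and may replicate or encode it. In particular, each machine has room for a checksum of every other machine, so the machines cannot be treated as players with independent inputs.

In this paper we prove lower bounds that allow for all of this. They answer both questions for weighted pattern counting, and they show that several basic graph problems have no algorithm with a constant number of active machines and near-linear total memory.

\head{Related work in the MPC model.}
Dhulipala et al.~\cite{DDKPSS}, Nowicki and Onak~\cite{NO}, Gilbert and Li~\cite{GL}, and Czumaj et al.~\cite{CMM} gave constant-round algorithms for batches of updates. The hardness results in~\cite{DDKPSS,NO} concern batches and rest on conjectures. Unconditional bounds are known in networks where a vertex partition prescribes the location of the input and the output~\cite{GL,LRZ,RZ}. For example, Robinson and Zhu~\cite{RZ} bound the rounds of memoryless, output-stable algorithms for matchings without augmenting paths of length $3$. We are not aware of earlier unconditional polynomial bounds for single updates in the DMPC model that hold for arbitrary representations of the graph.

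\head{Related work on data structures.}
The problems we study are the usual targets of reductions from the multiphase problem~\cite{Pat} and from other conjecturally hard problems~\cite{AV,HKNS}. Berkholz et al.~\cite{BKS} used such conjectures to characterize the conjunctive queries that can be counted with constant update time. In the cell-probe model with logarithmic words, the best unconditional bound for the multiphase problem is $\Omega((\log N/\log\log N)^2)$, due to Ko~\cite{Ko1,Ko2}.

The work closest to ours is by Clifford, Gr{\o}nlund and Larsen~\cite{CGL}. They show that, with near-linear space, multiphase queries with $o(\log N/\log\log N)$ probes force nearly linear update time. That theorem needs cells and sets of size $N^{o(1)}$. It does not transfer to the DMPC model, where such instances are solved with $O(1)$ active machines and $N^{o(1)}$ communication.

Our proofs use cell sampling~\cite{PTW,Lar,CGL}, the rectangle bound of Babai, Frankl and Simon~\cite{BFS}, and information arguments developed for the multiphase problem~\cite{CEEP,KW,Ko1,Ko2}. The main new step, in Section~\ref{sec:marked}, extracts two nearly independent players from large machines whose contents are arbitrarily correlated.

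\head{Our results.}
Write $t$ for the number of distinct machines activated by an operation and $C$ for the number of words it communicates, both taken over all of its rounds. In this overview each machine has $\Theta(\sqrt N)$ words, the total memory is $\widetilde O(N)$, and a machine acts only when it receives a message. Table~\ref{tab:results} summarizes the results. The later sections state the lower bounds for general memory sizes.

\begin{table}[t]
\centering\small
\caption{Bounds for machines of $\Theta(\sqrt N)$ words. The lower bounds assume total memory $\widetilde O(N)$ and allow randomization and amortization. The upper bounds are deterministic and worst-case, with $O(1)$ rounds, $O(1)$ active machines and total memory $O(N)$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{8.3cm}|c|c}
Problem & Lower bound & Upper bound\\ \hline
\multicolumn{3}{c}{Communication $C$, when $t=o(\log N/\log\log N)$}\\ \hline
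Counting stars & $1$ & $O(1)$\\
Neighbor sums, counting trees of diameter $3$ (weighted) & $\Omega(\sqrt N/t)$ & $O(\sqrt N)$\\
Marked neighbors, counting trees of diameter $3$ (unweighted) & $N^{1/4-o(1)}$ & $O(\sqrt N)$\\
Matching with no augmenting path of length $\le 5$ & $N^{1/4-o(1)}$ & --\\ \hline
\multicolumn{3}{c}{Active machines $t$, for any amount of communication}\\ \hline
Maximum matching, reachability, distance, triangle detection, counting any other connected pattern & $\Omega\!\left(\frac{\log N}{\log\log N}\right)$ & --
\end{tabular}
\end{table}

\paragraph{Neighbor sums.}
Here the edges have weights $a(u,v)$ and the vertices have values $x_u$. An update inserts or deletes an edge or changes a value, and a query at $v$ returns $\sum_u a(u,v)x_u$. The update-history technique of~\cite{ILMP} gives $t=O(1)$ and $C=O(\sqrt N)$. We show that for $t=O(1)$, and integer weights and values up to $N$, this is optimal up to a constant factor. The choice of memory size in~\cite{ILMP} is also a true threshold for this problem: with $o(\sqrt N)$ words per machine, constant rounds and constant active machines cannot be achieved together.

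\paragraph{Marked neighbors and matching.}
In the unweighted version, updates change edges and mark or unmark vertices, and a query asks whether a vertex has a marked neighbor. We prove $C\ge N^{1/4-o(1)}$ whenever $t=o(\log N/\log\log N)$. The $3/2$-approximate matching of~\cite{ILMP} eliminates the augmenting paths of length at most $3$. Our bound applies to the next step of that approach, which eliminates those of length at most $5$.

\paragraph{Problems that need many machines.}
Triangle detection, reachability, exact distance and maximum matching require $t=\Omega(\log N/\log\log N)$, regardless of $C$. So does the elimination of augmenting paths of length at most $11$.

\paragraph{A classification.}
For a fixed connected graph $H$, consider maintaining the total weight of the homomorphisms from $H$ to the input graph. With $O(1)$ active machines there are exactly three cases. Stars have an ideal algorithm, trees of diameter $3$ have communication complexity $\Theta(\sqrt N)$, and all other patterns have no algorithm.

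\smallskip
Our communication bounds say nothing about algorithms that activate much more than $\log N$ machines per operation. By the simulation in~\cite[Section~7]{ILMP}, a polynomial bound for all $t$ would give a polynomial lower bound for sequential data structures of near-linear size, which is a long-standing open problem.

\head{Road map.}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:algo} and~\ref{sec:weighted} give the upper and lower bounds for neighbor sums. Section~\ref{sec:marked} treats marked neighbors and matching, and Section~\ref{sec:many} the problems that need many machines. The classification is in Section~\ref{sec:class}.

\section{The model}\label{sec:model}

We use the model of~\cite{ILMP}, and measure memory and communication in words of $w=\Theta(\log N)$ bits. The number of vertices plus edges never exceeds $N$. There are $\mu$ machines with $S$ words each, where $S\le N^{1-\gamma}$ for a constant $\gamma>0$. The total memory is $\mu S=\rho N$, where $1\le\rho\le N$, and we write
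\[
\Lambda=\rho\log N .
\]
Logarithms are in base $2$ and $N$ is sufficiently large. Hidden constants may depend on $\gamma$, on the word size constant and on the problem.

An \emph{operation} is an update or a query. An edge update names the edge and its weight, if it has one. An operation arrives as a message to a fixed entry machine, which also returns the answer. Forwarding it elsewhere costs one more message.

The computation proceeds in synchronous rounds, and a machine can send and receive at most $S$ words per round. A machine acts only when it receives a message, possibly from itself. Its new memory and its outgoing messages are then arbitrary functions of its memory, its incoming messages and a shared random string. Every message costs at least one word. The operation ends when no message is sent, and it \emph{activates} the machines that received a message.

An algorithm has \emph{cost $(t,C)$}, for positive integers $t$ and $C$, if the following holds on every fixed sequence of $L$ operations, $N\le L\le N^3$, that starts from a graph without edges:

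-- The numbers of machines activated by the operations sum to at most $tL$ in expectation.

-- At most $CL$ words are sent in expectation.

-- Each query is answered correctly with probability at least $2/3$.

\noindent
An algorithm with $r$ rounds per operation, and with $a$ active machines and $c$ words per round, thus has cost $(O(ra),O(rc))$. For matching problems, a query returns the mates of two given vertices. Its answer is correct if it agrees with a matching of the required kind.

\head{Games.}
A \emph{game} consists of independent random variables $A,x,i$ and a function $f(A,x,i)$, as in the multiphase problem~\cite{Pat}. A dynamic problem \emph{encodes} the game with parameter $b\le N$ if the following holds, with graphs of size at most $N$ throughout.

-- $A$ determines an instance, which is built by $O(N)$ updates.

-- $x$ determines $O(b)$ further updates, and $O(b)$ updates that undo them.

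-- $i$ determines a \emph{block} of $O(1)$ operations that contains one query and leaves the instance as it found it. After the updates of $x$, the value $f(A,x,i)$ can be computed from $x$, $i$ and any correct answer to this query.

A \emph{scheme} is a deterministic DMPC system whose memory is initialized to an arbitrary function of $A$. We write $M_W(A)$ for the initial contents of a set $W$ of machines. The scheme first receives operations that depend only on $x$ (the \emph{update stage}), and then operations that depend only on $i$ (the \emph{query stage}). Its output is a function of $x$, $i$ and the answers of the query stage. From now on $\epsilon=10^{-5}$.

\begin{lemma}\label{lem:scheme}
Suppose that a problem encodes a game with parameter $b$ and has an algorithm of cost $(t,C)$. There is an integer constant $\kappa$, independent of $b$, such that for $t'=\kappa t$ and $C'=\kappa C$ some scheme with $\kappa\mu$ machines \emph{succeeds} with probability at least $1-\epsilon$. Success means that
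\begin{itemize}
\item the output is $f(A,x,i)$,
\item the update stage activates at most $bt'$ machines and sends at most $bC'$ words, and
\item the query stage activates at most $t'$ machines and sends at most $C'$ words.
\end{itemize}
\end{lemma}
\begin{proof}
Run a constant number of independent copies of the algorithm on disjoint machines, and output the majority of the values of $f$ that they yield. This reduces the error to $\epsilon/2$.

Build the instance of $A$ and then run $N$ phases. A phase draws a fresh $x$, performs its updates, performs $b$ blocks with fresh values of $i$, and undoes the updates. Charge each operation its number of machines divided by $t$, plus its number of words divided by $C$. The expected total charge is $O(Nb)$. Hence some phase has expected charge $O(b)$, and some block of that phase has expected charge $O(1)$. By Markov's inequality, both charges are within a constant factor of these bounds except with probability $\epsilon/2$.

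Fix the random string and all choices other than $A$, the $x$ of this phase and the $i$ of this block, so that the failure probability stays at most $\epsilon$. The memory at the start of the phase is now a function of $A$. The chosen block is the query stage, and the part of the phase before it is the update stage.
\end{proof}

\head{Simulation by two players.}
We will let Alice and Bob play disjoint sets of machines during the query stage. In every round, each announces all messages sent by their machines. They give up if the total would exceed $C'$ words. Bob will know $x$ and $i$, so he can announce the output at the end. Every round contains a message, and so this is a deterministic protocol with $O(C'w)$ bits. A protocol with $c$ bits partitions the pairs of inputs into at most $2^c$ rectangles, on each of which everything announced is constant.

\section{Fully-dynamic DMPC algorithm for neighbor sums}\label{sec:algo}

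In this section $S$ is a sufficiently large constant times $s=\lceil\sqrt N\rceil$, and the weights and values are integers of $O(1)$ words. The algorithm adapts the update-history and the distinction between heavy and light vertices from~\cite[Section~3]{ILMP}.

\head{Overview.}
Each edge gives two arcs, and the arc $u\to v$ contributes $a(u,v)x_u$ to the sum of $v$. Every vertex $v$ has a list, which contains $x_v$ and some arcs. An arc $u\to v$ is either \emph{near} or \emph{far}. A near arc is stored in the list of $v$, together with a copy of $x_u$. A far arc is stored in the list of $u$.

\begin{invariant}\label{inv:near}
At most $s$ near arcs enter any vertex. If a far arc enters a vertex, then exactly $s$ near arcs enter it.
\end{invariant}

Call a vertex \emph{heavy} if a far arc enters it. There are at most $2N/s\le 2s$ heavy vertices. Hence every list has at most $\lambda$ words, for some $\lambda=\Theta(s)$, and all lists together have $O(N)$ words.

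\head{Bookkeeping.}
The entry machine is the coordinator. For every heavy vertex $v$ it stores the total contribution of the far arcs entering $v$. These arcs form a doubly linked chain, whose links are vertex names and whose head is stored at the coordinator.

Each list lies on one of $O(s)$ storage machines, which hold up to $2\lambda$ words of lists each. We take enough of them that the average load is at most $\lambda$. The coordinator knows all loads. When a growing list no longer fits on its machine, it moves to a machine of load at most $\lambda$. A further $O(s)$ machines, each responsible for a range of vertex names, record where each list is.

The copies of values in near arcs may be stale. The coordinator keeps the value changes of the last $h$ operations, where $h=O(s)$ is the number of storage machines. To \emph{refresh} a machine it sends this history, and the machine corrects its copies. Every operation refreshes one machine in round-robin order, so the history always contains every change that a machine has missed. A machine is also refreshed just before any of its lists is used.

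\head{Handling operations.}
A query at $v$ adds up the near arcs in the list of $v$ and, if $v$ is heavy, the total stored at the coordinator. To change $x_u$, the coordinator fetches and updates the list of $u$, adjusts the totals of the far arcs in it, and records the change in the history.

A new arc $u\to v$ becomes near if fewer than $s$ near arcs enter $v$, and far otherwise. When a near arc into a heavy vertex is deleted, the first far arc of its chain becomes near. This preserves Invariant~\ref{inv:near}. Whenever a far arc appears or disappears, we update its chain and the corresponding total.

\begin{lemma}\label{lem:upper}
Neighbor sums and marked neighbors can be maintained deterministically on $O(\sqrt N)$ machines of $O(\sqrt N)$ words, with $O(1)$ rounds, $O(1)$ active machines and $O(\sqrt N)$ words of communication per operation in the worst case.
\end{lemma}
\begin{proof}
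An operation reads, edits or moves $O(1)$ lists. Each such access takes $O(1)$ directory accesses, refreshes and transfers of $O(s)$ words. Marked neighbors are the case of unit weights and values in $\{0,1\}$.
\end{proof}

\section{A tight lower bound for neighbor sums}\label{sec:weighted}

In this section we show that the communication in Lemma~\ref{lem:upper} is optimal for weighted graphs when $t=O(1)$.

Let $q$ be a prime in $(N/2,N]$, and let $k=\lfloor c_0N/b\rfloor$. Here and below, $c_0>0$ is a small constant that depends on the encoding. In the \emph{product game}, $A\in\F_q^{k\times b}$, $x\in\F_q^b$ and $i\in[k]$ are uniform, and $f=\langle A_i,x\rangle$, where $A_i$ is the $i$th row of $A$.

\head{Overview.}
We choose $b$ so that the update stage reaches only a small fraction of the machines. We then fix a random set $W$ of machines and keep only the vectors $x$ whose update stage stays inside $W$. Each update carries about $\log N$ bits but activates few machines, so many vectors remain. This use of sampling follows the matrix-vector lower bound of~\cite{CGL}. For the remaining vectors, the machines outside $W$ know nothing about $x$, and the machines in $W$ know little about a typical row. The query stage must therefore compute an inner product between the two sides.

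\begin{lemma}\label{lem:product}
Suppose that a problem encodes the product game for every $b\le c_0N/10$. There is a constant $c>0$ such that every algorithm of cost $(t,C)$ with $t\le c\log N/\log(2\rho)$ has $C=\Omega(N/(St))$.
\end{lemma}
\begin{proof}
Let $s=\lfloor c_1N/S\rfloor$ and $b=\lfloor s/(2t')\rfloor$. Choose the constant $c_1$ so small that $k\ge10$ and $sSw\le (kb\log q)/100$. Note that $b=\Theta(N/(St))$ tends to infinity. Take the scheme of Lemma~\ref{lem:scheme}, and let $T=T(A,x)$ be the set of machines activated in the update stage.

Let $W$ be a uniformly random set of $s$ machines. Define $\omega=1/\Pr_W[T\subseteq W]$ if $|T|\le bt'$ and $T\subseteq W$, and $\omega=0$ otherwise. Then $\E_W[\omega]=\one[|T|\le bt']$, so
\begin{equation}\label{eq:mass}
\E[\omega]\le1\qquad\text{and}\qquad \E[\omega\cdot\one[\text{success}]]\ge1-\epsilon .
\end{equation}
Since $bt'\le s/2$, for small enough $c$ we have
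\[
\omega\le(2\kappa\mu/s)^{bt'}=(O(\rho))^{bt'}\le q^{b/8}.
\]
Moreover, $\omega$ is determined by $W$, $y=M_W(A)$ and $x$. Indeed, these suffice to run the update stage until it ends or sends a message out of $W$.

Call row $j$ \emph{exposed} if the value of $A_j$ has probability more than $q^{-b/2}$ conditioned on $(W,y)$. Given $(W,y)$, each row has at most $q^{b/2}$ exposed values. For fixed $W$, count over $y$ and over the set of exposed rows. The fraction of matrices with at least $k/10$ exposed rows is then at most
\[
2^{sSw}\cdot2^k\cdot q^{-kb/20}\le q^{-kb/30}.
\]
These matrices contribute at most $q^{b/8-kb/30}=o(1)$ to~\eqref{eq:mass}. Among the other matrices, the event that row $i$ is exposed contributes at most $1/10$, because $\omega$ does not depend on $i$. Hence
\begin{equation}\label{eq:good}
\E[\omega\cdot\one[\text{success, row $i$ not exposed}]]\ge 3/4 .
\end{equation}

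Now condition on $(W,y,i)$. Give $A$ to Alice and $x$ to Bob; these inputs are independent. If $\omega=0$, Bob gives up. Otherwise he knows the contents of $W$ after the update stage, and Alice knows the contents of all other machines, which have not changed. They simulate the query stage with $O(C'w)$ bits.

Consider a rectangle $\mathcal A\times\mathcal X$ of this protocol with output $o$, and put
\[
\nu(a)=\Pr[A\in\mathcal A,\ A_i=a,\ \text{row $i$ not exposed}\mid W,y,i],
\qquad
\lambda(x)=q^{-b}\,\omega\cdot\one[x\in\mathcal X].
\]
Then $\|\nu\|_2\le q^{-b/4}$ and $\|\lambda\|_2\le q^{b/8-b/2}$. For a nontrivial additive character $\chi$ of $\F_q$, the matrix $(\chi(\langle a,x\rangle))_{a,x}$ has orthogonal rows and operator norm $q^{b/2}$. Expanding the indicator of $\langle a,x\rangle=o$ in characters gives
\[
\sum_{\langle a,x\rangle=o}\nu(a)\lambda(x)
\le\frac{\|\nu\|_1\|\lambda\|_1}{q}+q^{b/2}\|\nu\|_2\|\lambda\|_2
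\le\frac{\|\nu\|_1\|\lambda\|_1}{q}+q^{-b/8}.
\]
Sum over the rectangles and average over $(W,y,i)$. The left side of~\eqref{eq:good} is at most $\E[\omega]/q+2^{O(C'w)}q^{-b/8}$. Thus $C'w=\Omega(b\log q)$, that is, $C=\Omega(b)$.
\end{proof}

\begin{theorem}\label{thm:sums}
There is a constant $c>0$ for which the following holds. Every algorithm of cost $(t,C)$ for neighbor sums with integer weights and values up to $N$, where $t\le c\log N/\log(2\rho)$, has
\[
C=\Omega\!\left(\frac{N}{St}\right).
\]
In particular, if $\rho=N^{o(1)}$, an algorithm with $O(1)$ rounds and $O(1)$ active machines per operation requires $S=\Omega(\sqrt N)$.
\end{theorem}
\begin{proof}
Take $k$ row vertices and $b$ column vertices, and join row $i$ to column $j$ with weight $A_{ij}$ whenever $A_{ij}\ne0$. The updates set the values of the columns to $x$. A query at row $i$, reduced modulo $q$, gives $f$, so Lemma~\ref{lem:product} applies. An algorithm with $O(1)$ rounds and machines has $C=O(S)$, which gives the last claim.
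\end{proof}

\section{A polynomial lower bound for marked neighbors and matching}\label{sec:marked}

In this section we turn to unweighted problems. Let $k=\lfloor c_0N/b\rfloor$. In the \emph{intersection game}, $A\in[b]^{k\times b}$, $x\in[b]^b$ and $i\in[k]$ are uniform. We identify a vector $a\in[b]^b$ with the set $\{(j,a_j):j\in[b]\}$. Then $f=1$ if $A_i$ and $x$ intersect, and $f=0$ otherwise. For $b\ge2$ we have $\Pr[f=0]=(1-1/b)^b\ge1/4$.

\head{Overview.}
The argument of Section~\ref{sec:weighted} fails here. Forcing the update stage to stay in a sample may confine $x$ to a part of the universe about which the sample knows everything. We therefore sample for the query stage.

A query about row $i$ may have some \emph{popular} machines that it uses for many values of $x$. These may hold the whole row, so we give them to Alice. Every other machine is used rarely, and a public random sample covers such machines often enough. Bob receives $x$ and all messages of the update stage.

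Two obstacles remain. Bob's messages may be correlated with the contents of Alice's machines, and some of her machines may have changed during the update stage. We remove both by publishing the popular machines of many other random rows. This conditioning is akin to correlation rounding~\cite{RT}. The final passage from nearly independent inputs to a rectangle bound follows Ko~\cite{Ko2}.

\head{Sampling machines.}
Let $\xi$ be a random input, let $T=T(\xi)$ be a set of machines, and let $0<p<1$. Put $\theta=\epsilon^2p^{t'}/t'$. The set of popular machines is
\[
K=\{m:\Pr_\xi[m\in T\text{ and }|T|\le t']\ge\theta\},
\]
and $|K|\le t'/\theta$. Let $W$ contain each machine independently with probability $p$, independently of $\xi$. Define
\[
\omega(\xi,W)=
\begin{cases}
p^{-|T\setminus K|}&\text{if $|T|\le t'$ and $T\subseteq W\cup K$,}\\
0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:sample}
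We have $0\le\omega\le p^{-t'}$ and $\E_W[\omega]=\one[|T|\le t']$. For every event $\mathcal E$ that depends only on $\xi$,
\[
\E_W\Bigl|\,\E_\xi[\omega\cdot\one[\mathcal E]]-\Pr_\xi[\mathcal E\text{ and }|T|\le t']\,\Bigr|\le\epsilon .
\]
\end{lemma}
\begin{proof}
The first two claims follow from the definition. Let $\xi_1,\xi_2$ have sets $T_1,T_2$ of size at most $t'$. Then $\E_W[\omega(\xi_1,W)\omega(\xi_2,W)]=p^{-|(T_1\cap T_2)\setminus K|}$. The covariance is thus zero unless the two sets share a machine outside $K$, and it is always at most $p^{-t'}$. For fixed $\xi_1$ and random $\xi_2$, the probability that $|T_2|\le t'$ and such a machine is shared is at most $t'\theta$. So the variance of $\E_\xi[\omega\cdot\one[\mathcal E]]$ over $W$ is at most $t'\theta p^{-t'}=\epsilon^2$.
\end{proof}

\head{A rectangle bound.}
We need the following form of the bound of Babai, Frankl and Simon~\cite{BFS}. We include their argument for our distribution.

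\begin{lemma}\label{lem:bfs}
Let $b$ be large. Let $\nu,\lambda$ be nonnegative functions on $[b]^b$, each of total mass at most $1$, whose values are at most $2^{b/100}b^{-b}$. Then
\[
\sum_{a\cap x\neq\emptyset}\nu(a)\lambda(x)\ge\frac{\|\nu\|_1\|\lambda\|_1}{100}-2^{-b/100}.
\]
\end{lemma}
\begin{proof}
We may assume that both masses are at least $2^{-b/100}$. Normalize $\nu$ and $\lambda$. Any set with probability at least $1/2$ under either of them has density at least $\delta=2^{-b/50-1}$ in $[b]^b$.

Suppose that $a\sim\nu$ and $x\sim\lambda$ intersect with probability less than $1/100$. Let $\mathcal G$ be the set of vectors $a$ that meet $x\sim\lambda$ with probability at most $1/50$. By Markov's inequality, $\mathcal G$ has density at least $\delta$.

Let $L=\lfloor b/16\rfloor$. A union of at most $L$ vectors covers at most $1/16$ of the values in each coordinate. A uniform vector therefore has at least $b/2$ elements in this union with probability at most $2^b16^{-b/2}=2^{-b}<\delta$. So we can pick $a^1,\dots,a^L\in\mathcal G$, each with at least $b/2$ elements outside the earlier ones.

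By Markov's inequality again, the vectors $x$ that meet at most $L/25$ of $a^1,\dots,a^L$ have density at least $\delta$. There are at most $2^{L/4}$ choices for the ones that are met. For each choice, $x$ must avoid at least $0.48Lb$ given elements, which a uniform $x$ does with probability at most $e^{-0.48L}$. Their density is thus at most $2^{L/4}e^{-0.48L}\le2^{-0.44L}<\delta$, a contradiction.
\end{proof}

\head{The inputs of the players.}
Suppose that a problem encodes the intersection game for every $b\le N^{0.4}$, and has an algorithm of cost $(t,C)$. Our goal is the inequality
\begin{equation}\label{eq:goal}
C^2(S+C)\ge N/\Lambda^{O(t)} .
\end{equation}
We may assume that $C\le N^{1/3}$. Take the scheme of Lemma~\ref{lem:scheme} with $b=\lceil c_2C\log N\rceil$, for a large constant $c_2$. Put $B=bC'$ and $p=c_3/(\rho w)$, for a small constant $c_3$.

For each fixed $(A,i)$, apply Lemma~\ref{lem:sample} with $\xi=x$, and with $T$ the set of machines activated in the query stage. This defines a popular set $K_i=K(A,i)$ and a weight $\omega=\omega(A,x,i,W)$. The \emph{profile} of row $i$ is
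\[
P_i=(A_i,\ K_i,\ M_{K_i}(A)).
\]
It depends only on $(A,i)$, and it can be written with $\zeta=(S+C)\Lambda^{O(t)}$ bits. Let $R=\lfloor c_3N/\zeta\rfloor$. If $R=0$ or $p^{-t'}>N$, then~\eqref{eq:goal} holds already, so we assume otherwise.

Draw independent uniform rows $i_1,\dots,i_{2R}$ and a uniform $r\in\{R+1,\dots,2R\}$, and let the queried row be $i=i_r$. The triple $(A,x,i)$ has the distribution of the game. The public information is
\[
Y=\bigl(r,\ i_1,\dots,i_r,\ W,\ M_W(A),\ P_{i_1},\dots,P_{i_{r-1}}\bigr).
\]
A machine is \emph{public} if it lies in $W\cup K_{i_1}\cup\dots\cup K_{i_{r-1}}$. Let $\Pi$ be the list of the messages of the update stage, round by round, if that stage sends at most $B$ words. Otherwise let $\Pi=\bot$. In addition to $Y$, Alice gets $P_i$ and Bob gets $(x,\Pi)$.

There is a \emph{clash} if $\Pi\ne\bot$ and the update stage activates a machine of $K_i$ that is not public. The row is \emph{exposed} if the value of $A_i$ has probability more than $2^{b/100}b^{-b}$ conditioned on $Y$.

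\begin{lemma}\label{lem:players}
\emph{(a)} $I(P_i;\,x,\Pi\mid Y)=O(Bw/R)$.\quad
\emph{(b)} $\Pr[\text{clash}]\le B/R$.\quad
\emph{(c)} $\E[\omega\cdot\one[\text{exposed}]]\le2\epsilon$.
\end{lemma}
\begin{proof}
(a) Since $x$ is independent of $(Y,P_i)$, the quantity equals $I(P_i;\Pi\mid Y,x)$. The rows drawn after $i_r$ are independent of everything else, so we may condition on them too. With $V=(x,W,M_W(A),i_1,\dots,i_{2R})$, the chain rule gives
\[
I(P_i;\Pi\mid Y,x)=\frac1R\sum_{j=R+1}^{2R}I\bigl(P_{i_j};\Pi\mid V,P_{i_1},\dots,P_{i_{j-1}}\bigr)\le\frac{H(\Pi)}R=O(Bw/R).
\]

(b) Fix $r$ and $(A,x)$ with $\Pi\ne\bot$. The update stage activates at most $B$ machines. Suppose that one of them lies in $K_j$ for a fraction $\sigma$ of the rows $j$. It lies in $K_{i_r}$ and in none of the earlier sets with probability $\sigma(1-\sigma)^{r-1}\le1/r\le1/R$.

(c) Let $Y^-$ be $Y$ without $i_r$. Then $I(A;Y^-)\le p\kappa\mu Sw+2R\zeta\le(\kappa+2)c_3N$. The rows of $A$ are independent, and $i$ is independent of $(A,Y^-)$. Hence
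\[
\E\bigl[\log(b^b\Pr[A_i\mid Y])\bigr]=b\log b-H(A_i\mid Y)\le I(A;Y^-)/k=O(c_3b).
\]
The negative part of this logarithm has expectation at most $1$, because $z\log(1/z)\le1$ for $0<z\le1$. By Markov's inequality the row is exposed with probability $O(c_3+1/b)$, which is at most $\epsilon$ for small $c_3$. This event does not depend on $x$. By Lemma~\ref{lem:sample},
\[
\E[\omega\cdot\one[\text{exposed}]]
\le\Pr[\text{exposed}]+\E\bigl|\E_x[\omega]-\Pr_x[|T|\le t']\bigr|\le2\epsilon.\qedhere
\]
\end{proof}

\head{The protocol.}
Bob gives up if $\Pi=\bot$, and Alice gives up if the row is exposed. Otherwise they simulate the query stage. Bob plays the public machines, whose current contents he computes from $Y$ and $\Pi$. Alice plays the other machines of $K_i$, starting from their initial contents. She gives up if a message is addressed outside $W\cup K_i$, or if more than $t'$ machines are activated.

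If the simulation ends with output $0$, Alice announces the number $j$ of activated machines outside $K_i$, and the \emph{value} of the protocol is $\varphi=p^{-j}$. In all other cases $\varphi=0$. We choose $c_2$ so large that the protocol uses at most $b/200$ bits and $b\ge400\log N$.

\begin{lemma}\label{lem:intersect}
If a problem encodes the intersection game for every $b\le N^{0.4}$, then every algorithm of cost $(t,C)$ for it satisfies~\eqref{eq:goal}.
\end{lemma}
\begin{proof}
If there is no clash, the simulation follows the real query stage until a player gives up. In that case
\[
\varphi\ge\omega\cdot\one[\text{success},\ f=0]-\omega\cdot\one[\text{exposed}]
\qquad\text{and}\qquad
\varphi f\le\omega\cdot\one[\text{output}\ne f].
\]
By Lemmas~\ref{lem:sample} and~\ref{lem:players}(c), the first right side has expectation at least $1/4-3\epsilon$, and the second at most $\epsilon$.

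Let $\E'$ refer to the distribution in which we draw $Y$, and then draw $P_i$ and $(x,\Pi)$ independently from their conditional distributions. By Pinsker's inequality and Lemma~\ref{lem:players}(a), it is within total variation distance $O(\sqrt{Bw/R})$ of the true distribution. Both $\varphi$ and $f$ are functions of the players' inputs, and $0\le\varphi\le p^{-t'}$. With Lemma~\ref{lem:players}(b), we get
\begin{equation}\label{eq:two}
\E'[\varphi]\ge\tfrac14-3\epsilon-\eta,\qquad \E'[\varphi f]\le\epsilon+\eta,
\qquad\text{where }\ \eta=p^{-t'}\Bigl(\tfrac BR+O\bigl(\sqrt{Bw/R}\bigr)\Bigr).
\end{equation}

Fix $Y$ and a rectangle of the protocol on which $\varphi>0$. Let $\nu(a)$ be the probability, given $Y$, that Alice's input is on her side of the rectangle and $A_i=a$. Define $\lambda(x)$ in the same way for Bob. Both functions satisfy the hypothesis of Lemma~\ref{lem:bfs}, since the row is not exposed on this rectangle and $x$ is uniform given $Y$. Multiply the conclusion of that lemma by $\varphi$, sum over the rectangles, and average over $Y$:
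\[
\E'[\varphi f]\ge\frac{\E'[\varphi]}{100}-p^{-t'}2^{b/200}2^{-b/100}\ge\frac{\E'[\varphi]}{100}-\frac1N .
\]
Together with~\eqref{eq:two}, this forces $\eta\ge1/1000$, and so $B=\Omega(p^{2t'}R/w)$. Substituting $B=O(C^2\log N)$ and $R=\Omega(N/\zeta)$ gives~\eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:marked}
Every algorithm of cost $(t,C)$ for marked neighbors, or for maintaining a matching with no augmenting path of length at most $5$, has
\[
C\ge\frac{\min\{\sqrt{N/S},\,N^{1/3}\}}{(\rho\log N)^{O(t)}} .
\]
This holds even on bipartite graphs.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:intersect}, it suffices to encode the intersection game. Take $k$ row vertices and the $b^2$ column vertices $[b]\times[b]$, and join row $i$ to the elements of $A_i$. The updates mark the elements of $x$. Row $i$ has a marked neighbor exactly when $f=1$.

For matching we use pendant edges, as in~\cite{AV}. Attach a leaf to every row and every column. To mark a column, delete its pendant edge. The block for $i$ deletes the pendant edge of row $i$, asks for the mate of this row, and restores the edge. We claim that $f=1$ exactly when the mate is a marked column.

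One direction is clear. For the other, suppose that row $i$ has a marked neighbor $v$ but is not matched to a marked column. Then row $i$ is free, or is matched to an unmarked column whose leaf is free. Likewise $v$ is free, or is matched to another row whose leaf is free. In every case, the edge between row $i$ and $v$ lies on an augmenting path of length at most $5$.
\end{proof}

\section{Problems that need many active machines}\label{sec:many}

In this section we bound the number of active machines with no assumption on the communication. The argument is static, in the spirit of the lower bounds for distance oracles~\cite{SVY} and near neighbor search~\cite{PTW}. Lemma~\ref{lem:sample} lets it cope with large machines.

Let $U=\lceil N^{1-\gamma/2}\rceil$, $\ell=2\lceil\log N\rceil$, $k=\lfloor c_0N/U\rfloor$ and $Z=\lfloor c_0N/\ell\rfloor$. We fix sets $\Gamma_1,\dots,\Gamma_Z\subseteq[U]$ of size $\ell$, called \emph{selectors}, with the following property:
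\begin{equation}\label{eq:expand}
\text{if $J\subseteq[U]$ and $|J|\le U/16$, then fewer than $U$ indices $z$ have $|\Gamma_z\cap J|\ge\ell/2$.}
\end{equation}
Such sets exist. A random set of size $\ell$ has at least half of its elements in $J$ with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. So independent random sets violate~\eqref{eq:expand} with probability at most $2^UZ^U2^{-\ell U}<1$.

In the \emph{selector game}, $A\in\{0,1\}^{k\times U}$ has independent entries, each equal to $1$ with probability $1/\ell$. There is no $x$ and we take $b=1$, so the update stage is empty. The index $i=(v,z)$ is uniform in $[k]\times[Z]$, and $f=1$ exactly when $A_{vj}=1$ for some $j\in\Gamma_z$. We have $\Pr[f=0]=(1-1/\ell)^\ell\ge1/3$.

\begin{lemma}\label{lem:selector}
If a problem encodes the selector game, then every algorithm of cost $(t,C)$ for it has $t=\Omega(\log N/\log\Lambda)$.
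\end{lemma}
\begin{proof}
Take the scheme of Lemma~\ref{lem:scheme}, and let $p=c_4/(\rho\log^2N)$ for a small constant $c_4$. If $t$ is at most a small enough constant times $\log N/\log\Lambda$, then $t'^2p^{-t'}\le N^{\gamma/4}$. We derive a contradiction from this inequality.

For each fixed $(A,v)$, apply Lemma~\ref{lem:sample} with $\xi=z$, and with $T$ the set of machines activated in the query stage. Let $K$ be the popular set, and let $Y=(W,M_W(A),K,M_K(A))$. Since the rows of $A$ are independent and $|K|=O(N^{\gamma/4})$,
\begin{equation}\label{eq:little}
I(A_v;Y\mid v)\le\frac{p\kappa\mu Sw}{k}+O(N^{\gamma/4}Sw)=O\!\left(\frac{c_4U}{\log N}\right).
\end{equation}
We show that $Y$ must reveal more than this. Define
\[
g=\E_z[\omega\cdot\one[\text{output }0]],\qquad
h=\E_z[\omega\cdot\one[\text{output }0,\ f=1]],\qquad
g_0=\Pr_z[\text{output }0,\ |T|\le t'].
\]
We have $g_0\le1$ and $\E[g_0]\ge1/3-\epsilon$, so $g_0\ge1/5$ with probability at least $1/8$. Lemma~\ref{lem:sample} gives $\E|g-g_0|\le\epsilon$ and $\E[h]\le\epsilon$. By Markov's inequality,
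\begin{equation}\label{eq:gh}
\Pr[g\ge1/10\text{ and }h\le1/1000]\ge1/8-10\epsilon-1000\epsilon\ge1/10 .
\end{equation}

From $(v,Y)$ one can compute $\omega\cdot\one[\text{output }0]$ for every $z$, by running the query stage as long as it stays in $W\cup K$. If $g\ge1/10$, let $D$ be the distribution on $[Z]$ proportional to these numbers. Otherwise let $D$ be uniform. In both cases $D(z)\le10p^{-t'}/Z$ for all $z$.

Let $L=\lfloor U/(16\ell)\rfloor$ and draw $z_1,\dots,z_L$ independently from $D$. Let $Q$ be the event that at most $L/10$ of the selectors $\Gamma_{z_1},\dots,\Gamma_{z_L}$ contain a $1$ of the row $A_v$. On the event in~\eqref{eq:gh}, each of them does so with probability $h/g\le1/100$. Hence $\Pr[Q]\ge\frac1{10}\cdot\frac9{10}$.

Now replace $A_v$ by an independent copy, keeping $D$ unchanged. Reveal the selectors one at a time, along with the entries of the copy in them. The set $J$ of revealed positions always has size at most $U/16$. By~\eqref{eq:expand}, the next selector has at least $\ell/2$ positions outside $J$ with probability at least $1-10p^{-t'}U/Z=1-o(1)$. It therefore contains a $1$ with conditional probability at least $(1-o(1))(1-e^{-1/2})\ge1/3$. By the Chernoff bound, $Q$ now has probability $2^{-\Omega(L)}$.

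If an event has probabilities $\alpha$ and $\beta$ under two distributions, then the Kullback--Leibler divergence of the first from the second is at least $\alpha\log(1/\beta)-1$. Thus
\[
I(A_v;Y\mid v)\ge I(A_v;z_1,\dots,z_L\mid v)=\Omega(L)=\Omega(U/\log N).
\]
The constant here does not depend on $c_4$, so this contradicts~\eqref{eq:little} when $c_4$ is small.
\end{proof}

\begin{theorem}\label{thm:many}
Every algorithm of cost $(t,C)$ for one of the following problems has $t=\Omega(\log N/\log(\rho\log N))$, whatever the value of $C$:
\begin{itemize}
\item detecting whether the graph contains a triangle;
\item directed reachability, or exact undirected distance, between two fixed vertices;
\item the size of a maximum matching;
\item maintaining a matching with no augmenting path of length at most $11$.
\end{itemize}
\end{theorem}
\begin{proof}
We encode the selector game and apply Lemma~\ref{lem:selector}. Take a vertex for every selector $z$, every position $j$ and every row $v$. Join $z$ to $j$ if $j\in\Gamma_z$, and $j$ to $v$ if $A_{vj}=1$. Then $f=1$ exactly when $z$ and $v$ have a common neighbor.

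This graph is bipartite, so inserting the edge $zv$ creates a triangle exactly when $f=1$. Alternatively, join a fixed source to $z$ and a fixed sink to $v$. Their distance is $4$ exactly when $f=1$. If all edges are directed from the source side to the sink side, the same holds for reachability.

For matching, split each position into an edge $jj'$, where $j$ keeps the edges to the selectors and $j'$ the edges to the rows. Attach a leaf to every selector and every row. The block deletes the pendant edges of $z$ and $v$, asks its query, and restores them.

At the time of the query, let $M_0$ consist of the remaining pendant edges and all edges $jj'$. It covers all vertices except $z$, $v$ and their two isolated leaves. There is no $M_0$-alternating cycle, and every $M_0$-alternating path is part of a path of the form leaf, selector, $j$, $j'$, row, leaf. So the $M_0$-augmenting paths are exactly the paths $z,j,j',v$, and a maximum matching has size $|M_0|+f$.

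Finally, let $M$ have no augmenting path of length at most $11$. A component of $M\oplus M_0$ that contains neither $z$ nor $v$ would be an $M$-augmenting path of length at most $5$. Hence there are at most two components, each with at most $4$ edges. If $f=1$, there is a maximum matching $M_1$ with $|M_0\oplus M_1|=3$, and so $|M\oplus M_1|\le11$. Then $M\oplus M_1$ contains no $M$-augmenting path, which means that $M$ is maximum. Consequently $M\oplus M_0$ contains a path $z,j,j',v$. Thus $f=1$ exactly when the mates of $z$ and $v$ are $j$ and $j'$ for some position $j$.
\end{proof}

\section{Classifying pattern counting problems}\label{sec:class}

Fix a connected simple graph $H$ with at least one edge. For a graph $G$ with edge weights in $\{1,\dots,N\}$, and with $a(u,v)=0$ for non-edges, let
\[
\hom(H,G)=\sum_{\phi:V(H)\to V(G)}\ \prod_{\alpha\beta\in E(H)}a(\phi(\alpha),\phi(\beta)).
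\]
\emph{Counting $H$} is the problem of reporting $\hom(H,G)$ while $G$ undergoes edge insertions and deletions. In the unweighted version all weights are $1$.

\head{Colored graphs.}
In an \emph{$H$-colored} graph the vertices are split into fixed classes $V_\alpha$, for $\alpha\in V(H)$. Edges may join $V_\alpha$ and $V_\beta$ only if $\alpha\beta\in E(H)$. The \emph{colored count} is the sum above, restricted to the maps with $\phi(\alpha)\in V_\alpha$ for all $\alpha$. The next lemma is a standard use of inclusion--exclusion; see, e.g.,~\cite{CM}.

\begin{lemma}\label{lem:color}
An algorithm of cost $(t,C)$ for counting $H$ gives an algorithm of cost $(O(t),O(C))$ for the colored count, with $O(\mu)$ machines. This holds in both the weighted and the unweighted version.
\end{lemma}
\begin{proof}
For $F\subseteq E(H)$, let $G_F$ keep the edges of $G$ whose pair of classes is in $F$. The sum $\sum_F(-1)^{|E(H)\setminus F|}\hom(H,G_F)$ counts the homomorphisms that use every pair in $E(H)$. Composing one of them with the coloring gives an endomorphism of $H$ that is onto the edges, hence an automorphism. The sum is therefore $|\mathrm{Aut}(H)|$ times the colored count. Maintain each $G_F$ with a constant number of independent copies of the algorithm, and take majority answers.
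\end{proof}

\begin{theorem}\label{thm:class}
Let $S$ be a sufficiently large constant times $\sqrt N$, and let the total memory be $\widetilde O(N)$.
\begin{enumerate}
\item If $H$ is a star, then counting $H$ has an algorithm with $O(1)$ rounds, active machines and words per operation.
\item If $H$ is a tree of diameter $3$, then counting $H$ has an algorithm with $O(1)$ rounds, $O(1)$ active machines and $O(\sqrt N)$ words per operation. Every algorithm of cost $(O(1),C)$ has $C=\Omega(\sqrt N)$ in the weighted version, and $C=\widetilde\Omega(N^{1/4})$ in the unweighted version.
\item For every other $H$, every algorithm of cost $(t,C)$ has $t=\Omega(\log N/\log\log N)$, even in the unweighted version.
\end{enumerate}
The algorithms are deterministic, use total memory $O(N)$, and meet their bounds in the worst case.
\end{theorem}
\begin{proof}
Let $d(v)=\sum_ua(u,v)$. We store $d(v)$ on a machine determined by the name of $v$, and we store the current count at the coordinator.

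(1) For a star with $r$ edges, $\hom(H,G)=\sum_vd(v)^r$. An update changes two terms of this sum.

(2) Let the two centers of $H$ have $r$ and $r'$ leaves. Then $\hom(H,G)=\sum_{u,v}a(u,v)x_uy_v$, where $x_u=d(u)^r$ and $y_v=d(v)^{r'}$. Keep two copies of the structure of Lemma~\ref{lem:upper}, one with values $x$ and one with values $y$. An update changes one edge and four values, and we apply these changes one at a time. Adding $\Delta$ to the weight of $uv$ adds $\Delta(x_uy_v+x_vy_u)$ to the count. Adding $\Delta$ to $x_u$ adds $\Delta\sum_va(u,v)y_v$, which is one query, and the same holds for $y$.

For the lower bounds we work with the colored count, by Lemma~\ref{lem:color}. In each construction below, the classes that we do not mention are single vertices. The pairs of classes that are adjacent in $H$ and whose edges we do not describe are joined completely, with weight $1$. One class of each such pair will be a single vertex, so the size grows by only a constant factor.

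Let $\alpha',\alpha,\beta,\beta'$ be a path in $H$. Take the graph of Theorem~\ref{thm:sums}, or the marked neighbor graph of Theorem~\ref{thm:marked}, and let $V_\alpha$ be its rows and $V_\beta$ its columns. The value of a column is the weight of its edge to the single vertex of $V_{\beta'}$, where a missing edge has value $0$ and a mark has value $1$. The single vertex of $V_{\alpha'}$ is joined to $V_\alpha$ only during a block, by an edge of weight $1$ to row $i$. The colored count is then the neighbor sum of row $i$. Lemmas~\ref{lem:product} and~\ref{lem:intersect} give the two bounds.

(3) We use the first graph in the proof of Theorem~\ref{thm:many}. If $H$ is a tree, it contains an induced path $\alpha',\alpha,\tau,\beta,\beta'$. Let $V_\alpha$, $V_\tau$ and $V_\beta$ be the selectors, the positions and the rows. The only edges for $\alpha'\alpha$ and $\beta\beta'$ are inserted by the block, and they lead to $z$ and $v$, respectively.

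Otherwise let $\alpha,\tau_1,\dots,\tau_g,\beta$ be a shortest cycle of $H$, which is induced. Let $V_\alpha$ be the selectors and $V_\beta$ the rows. Let each $V_{\tau_j}$ be a copy of the positions, and join consecutive copies by the identity matching. The selectors are attached to the first copy and the rows to the last. The only edge for $\alpha\beta$ is $zv$, inserted by the block.

In both cases the colored count is $|\{j\in\Gamma_z:A_{vj}=1\}|$, so Lemma~\ref{lem:selector} applies.
\end{proof}

\section{Discussion and Open Problems}

Italiano et al.~\cite{ILMP} point out that their model permits a coordinator, and they propose an entropy measure that would penalize it. Our lower bounds allow a coordinator, so they remain valid under any such additional requirement. They also show that, for weighted neighbor sums with near-linear memory and a constant number of active machines, no other way of organizing the data improves on sending the update-history by more than a constant factor.

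\paragraph{Open Problems.}
For marked neighbors, and for counting trees of diameter $3$ in unweighted graphs, a gap remains between $\widetilde\Omega(N^{1/4})$ and $O(\sqrt N)$. We prove no lower bound for maximal matching, for matchings that only avoid augmenting paths of length at most $3$, or for approximate matching in general. Finally, it would be very interesting to prove a polynomial communication bound for constant-round algorithms that activate polylogarithmically many machines. Such operations survive our sampling with too small a probability, so a different method seems to be needed.

\end{document}
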